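# STOCHASTIC DOMINANCE UNDER BAYESIAN LEARNING: AN EXACT CRITERION FOR ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

One prior over lotteries dominates another under Bayesian learning if, after every common sample, it predicts a stochastically larger next outcome. Bikhchandani, Segal and Sharma (1990), henceforth BSS, call this Bayes' first-order stochastic dominance. When the underlying simple lotteries are stochastically ordered, a likelihood ratio ordering of the priors is sufficient for it.

The main result of BSS, their Theorem 2, is a converse. It concerns finitely many lotteries on finitely many outcomes, belonging to one of three special types. For these, Bayes' dominance, the ordering of all posterior expected outcomes, and the likelihood ratio ordering of the priors are equivalent. We find the necessary and sufficient condition for this equivalence, allowing real outcomes and arbitrary priors with finite means.

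An example shows what is at issue. Consider four lotteries on the outcomes $1,2,3$, each dominating the one before:

$$(.50,.30,.20),\quad(.30,.49,.21),\quad(.29,.01,.70),\quad(.20,.05,.75).$$

The priors $F=(.1,.3,.2,.4)$ and $G=(.4,.2,.3,.1)$ are not ordered by likelihood ratio, yet $F$ dominates $G$ after every sample. BSS give an example of the same kind. Now join the four lotteries by a smooth, stochastically increasing curve, and spread an arbitrarily small fraction of each prior over the whole curve. However the fractions are spread, some sample now reverses the order of the expected outcomes. The equivalence failed only because of the hole between the second and third lotteries.

We show that in a regular family such holes are the only obstruction. The equivalence holds for all pairs of priors with a given average if and only if every gap in the support of that average is *exposed*, meaning that data can single out its two ends. If the support is an interval, no restriction of type is needed. Every gap is exposed under a condition that covers monotone likelihood ratio families and the Cauchy family. In the finite setting of BSS the criterion reduces to linear inequalities. For monotone likelihood ratio families we also prove, without any differentiability, that Bayes' dominance implies the likelihood ratio ordering.

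The closest earlier result is that of BSS. The idea of using a sample to isolate two consecutive lotteries is theirs, and the case of two outcomes goes back to Berry and Fristedt (1985). Isolation cannot by itself handle general priors. A lottery need not have a neighbor, and the priors may be mutually singular with the same support. Other known converses let the conditioning event range over all sets or intervals (Whitt (1980); Dümbgen and Mösching (2023), Lemma 5), or compare signals under all priors (Milgrom (1981)). Here the priors and the sampling model are both fixed. Yu (2011) and Bayraktar and Wang (2026) derive consequences of stochastic orders for learning in exponential families, which is a different question. Our proofs borrow Lindeberg's (1922) replacement method, Doob's (1949) consistency argument, and Schwartz's (1965) use of tests.

Section 2 states the main theorem. Section 3 gives conditions for a gap to be exposed and settles the finite case. Section 4 treats monotone likelihood ratio families, and Section 5 applies the results to standard models. Appendix I contains the proofs and Appendix II the examples.

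## 2 Bayes' Dominance for Arbitrary Priors

Let $\Theta$ be a relatively closed subset of an open interval $J\subseteq\mathbb R$. For each $\theta\in\Theta$, the simple lottery $P_\theta$ has density $p_\theta$ with respect to a $\sigma$-finite measure $\lambda$ on a Borel set $\mathcal X\subseteq\mathbb R$. Integrals of densities are taken with respect to $\lambda$. We always assume:

**(H1)** $P_\theta$ has mean $\theta$, and $P_t$ first-order stochastically dominates $P_s$ when $t>s$.

**(H2)** For each $x$, the function $\theta\mapsto p_\theta(x)$ is positive, bounded and continuous.

The family is *regular* if it also satisfies the next two conditions. Dots denote derivatives in $\theta$.

**(H3)** For every compact $Z\subseteq\Theta$, the functions $p^Z=\max_Zp_\theta$ and $p_Z=\min_Zp_\theta$ satisfy $\int p^Z\log(p^Z/p_Z)<\infty$.

**(H4)** Every non-isolated $c\in\Theta$ lies in an open interval $W$ to which $p_\theta(x)$ extends, measurably in $x$ and twice continuously differentiably in $\theta$, with

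$$\int\frac{\sup_W(\dot p_\theta^2+\ddot p_\theta^2)}{\inf_{W\cap\Theta}p_\theta}<\infty,\qquad \int\frac{\dot p_c^2}{p_c}>0 .$$

Any finite, stochastically ordered set of distinct lotteries with positive probabilities on finitely many outcomes is a regular family when indexed by its means.

A *prior* is a Borel probability measure on $\Theta$ with a finite mean. A *sample* is a finite, possibly empty, sequence $T=(x_1,\dots,x_n)$ of outcomes. Its likelihood is $L_\theta(T)=\prod_ip_\theta(x_i)$, and $F(T)$ is the posterior obtained from the prior $F$. We compare four statements about priors $F$ and $G$:

- (i) $\int P_\theta\,dF(T)$ first-order stochastically dominates $\int P_\theta\,dG(T)$, for all $T$;
- (ii) $\int\theta\,dF(T)\ge\int\theta\,dG(T)$, for all $T$;
- (iii) $dF/d(F+G)$ has a nondecreasing version;
- (iv) $F(T)$ first-order stochastically dominates $G(T)$, for all $T$.

In the finite case (i)–(iii) are the first three statements of Theorem 2 of BSS. Their fourth statement, on convex transformations, restates (iii) without reference to the lotteries; its general form is in Dümbgen and Mösching (2023, Corollary 7). Our (iv) is the order that BSS write as $\succeq_2$.

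**Lemma 1:** *(iii) $\Rightarrow$ (iv) $\Rightarrow$ (i) $\Rightarrow$ (ii).*

The question is therefore when (ii) implies (iii). Let $\Pi$ be a prior, which will be the average of $F$ and $G$, and let $K$ be its support in $J$. A *gap* is a nonempty interval $(a,b)$ that is disjoint from $K$ and has $a,b\in K$. Given a gap, let $\rho(\theta)$ be the distance from $\theta$ to $\{a,b\}$.

**Definition 1:** The gap $(a,b)$ is *exposed* if there are samples $T_n$ such that the posteriors $\mu_n=\Pi(T_n)$, with $u_n=\mu_n(\theta\le a)$ and $v_n=\mu_n(\theta\ge b)$, satisfy

$$\int\rho\,d\mu_n=o(\min\{u_n,v_n\}) \tag{2.1}$$

and

$$\frac{\mu_n(\{a\})}{u_n}\to1\ \text{ if }\Pi(\{a\})>0,\qquad \frac{\mu_n(\{b\})}{v_n}\to1\ \text{ if }\Pi(\{b\})>0. \tag{2.2}$$

For finite $K$ this says that some sample gives $a$ and $b$ strictly higher likelihoods than all other points of $K$. We can now state our main result.

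**Theorem 1:** *Let the family be regular and let $\Pi$ be any prior. The following are equivalent:*

- (a) *statements (i)–(iv) are equivalent for every pair of priors with $(F+G)/2=\Pi$;*
- (b) *every gap of $\Pi$ is exposed.*

*Suppose further that there are $\Lambda<\infty$ and numbers $w(x)\ge0$ such that*

$$w(x)(t-s)\le P_t(X>x)-P_s(X>x)\le\Lambda w(x)(t-s) \tag{2.3}$$

*for all $x$ and all $s<t$ in $K$. If (b) fails, then some pair with average $\Pi$ satisfies (i) but not (iii).*

With finitely many lotteries and outcomes, (2.3) holds whenever no two distribution functions tie at an outcome below the highest one.

**Corollary 1:** *In a regular family, (i)–(iv) are equivalent for any two priors whose supports together form an interval.*

The priors need not have densities, and neither need be absolutely continuous with respect to the other.

## 3 Exposed Gaps

Consider the condition

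$$\int\frac{p_sp_t}{p_c}\le1,\qquad\text{or equivalently}\qquad\int\frac{(p_s-p_c)(p_t-p_c)}{p_c}\le0. \tag{3.1}$$

It says that the directions from $P_c$ to $P_s$ and to $P_t$ make at least a right angle in the Fisher inner product.

**Theorem 2:** *Let the family be regular and let $\Pi$ be any prior.*

- (a) *A gap $(a,b)$ is exposed if (3.1) holds for $c\in\{a,b\}$ and all $s\le a$, $t\ge b$ in $K$.*
- (b) *Whether or not (3.1) holds, a compact subinterval of $J$ contains only finitely many unexposed gaps.*

Thus, if (3.1) holds whenever $s\le c\le t$, statements (i)–(iv) are equivalent for all priors. The second form of (3.1) shows that this is so if each $p_\theta(x)$ is monotone in $\theta$, in a direction that may depend on $x$. It is also so if $p_t/p_s$ is nondecreasing in $x$ for $s<t$, which is type 1 of BSS. In that case $p_s/p_c$ is nonincreasing, so its expectation under $P_t$ is at most its expectation under $P_c$, which is one.

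When $K$ is finite we can also decide exactly when (i), (ii) or (iv), taken alone, implies (iii). Given a set $\mathcal H$ of nondecreasing functions on $K$, say that $F$ *dominates $G$ on* $\mathcal H$ if $\int h\,dF(T)\ge\int h\,dG(T)$ for all $h\in\mathcal H$ and all $T$. Statement (i) corresponds to the functions $\theta\mapsto P_\theta(X>x)$, statement (ii) to the identity, and statement (iv) to the indicators of upper intervals.

**Theorem 3:** *Let $K$ and $\mathcal H$ be finite. Dominance on $\mathcal H$ implies (iii) for all pairs with average $\Pi$ if and only if, for every gap $(a,b)$, there are an $h\in\mathcal H$ with $h(a)<h(b)$ and a sample $T$ such that*

$$L_a(T)L_b(T)>L_s(T)L_t(T)$$

*for every other pair $s<t$ in $K$ with $h(s)<h(t)$.*

**Corollary 2:** *Let $K$ and $\mathcal X$ be finite. The following are equivalent:*

- (a) *statements (i)–(iv) are equivalent for all priors whose supports have union $K$;*
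- (b) *any two consecutive lotteries in $K$ have strictly higher likelihoods than all the others for some sample;*
- (c) *no weighted geometric mean of two consecutive densities in $K$ is, at every outcome, at most a weighted geometric mean of the remaining densities.*

Lemma A.3 of BSS verifies (b) for their three types, so Corollary 2 contains their equivalence. It also shows that the equivalence holds for any three stochastically ordered lotteries (Example A.2).

## 4 Lotteries Ordered by Likelihood Ratio

For lotteries of type 1, Bayes' dominance can be characterized without regularity.

**Theorem 4:** *Assume only (H1) and (H2), and let $p_t/p_s$ be nondecreasing in $x$ whenever $s<t$. Then (i), (iii) and (iv) are equivalent for all priors.*

We do not know whether (ii) can be added here, or whether (H4) can be removed from Theorem 1.

## 5 Applications

A natural exponential family, on the interior of its parameter space and indexed by its mean, is regular and has monotone likelihood ratios (Example A.3). Theorems 1 and 2 therefore cover the normal, Poisson, gamma and Bernoulli models used in search and bandit problems. In each of them, one prior yields a weakly higher expected outcome than another after every history if and only if the two are ordered by likelihood ratio.

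Heavy-tailed noise typically violates the monotone likelihood ratio property. Student location families with more than one degree of freedom are nevertheless regular, so Corollary 1 applies to them. The Cauchy location family has no mean, but it becomes regular when each outcome $x$ is relabeled $\arctan x$, which does not affect (i). It satisfies (3.1) (Example A.4). Hence under Cauchy noise, Bayes' dominance is the likelihood ratio order for all priors on the location.

## Appendix I

### Proofs

For a probability measure $\mu$, a bounded function $f$ and an integrable function $h$,

$$\operatorname{Cov}_\mu(f,h)=\iint_{s<t}(f(t)-f(s))(h(t)-h(s))\,\mu(ds)\mu(dt). \tag{A.1}$$

Given $F$ and $G$, put $\Pi=(F+G)/2$, $r=dF/d(F+G)\in[0,1]$ and $R(T)=\int r\,d\Pi(T)\in(0,1)$. The densities of $F(T)$ and $G(T)$ with respect to $\Pi(T)$ are $r/R(T)$ and $(1-r)/(1-R(T))$. Hence

$$\operatorname{Cov}_{\Pi(T)}(r,h)=R(T)(1-R(T))\Big(\int h\,dF(T)-\int h\,dG(T)\Big). \tag{A.2}$$

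In particular, (ii) says that $\operatorname{Cov}_{\Pi(T)}(r,\theta)\ge0$ for all $T$.

We use Doob's consistency theorem in the following form. For any prior and any bounded $f$, the posterior expectation of $f$ converges to $f(\theta)$, almost surely under repeated sampling from $P_\theta$, for prior-almost every $\theta$. Here this follows from martingale convergence, because $\theta$ is the limit of the sample means.

The letter $C$ denotes finite constants that do not depend on the sample or its size.

**Proof of Lemma 1:** The first implication follows from (A.1) and (A.2), and the second from (H1). By (H1), $\int|x|\,dP_\theta\le|\theta|+C$, and by (H2) posteriors have finite means. So the predictive distributions in (i) have the means that appear in (ii), which gives the third implication. ■

The first of three auxiliary lemmas confines the posterior when the observations come from several nearby lotteries.

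**Lemma A.1:** *Let the family be regular, let $c\in K$, and let $U$ be an open interval containing $c$. There are $\gamma>0$, an open interval $V$ with $c\in V\subseteq U$, and events $\Gamma_n\subseteq\mathcal X^n$ such that the following hold for every product $Q$ of $n$ lotteries indexed in $V\cap\Theta$.*

- (a) *$Q(\Gamma_n^c)\le2e^{-\gamma n}$, and $P_\theta^n(\Gamma_n)\le e^{-\gamma n}$ for all $\theta\in\Theta\setminus U$.*
- (b) *If $c$ is not isolated in $K$, then $N(T)=\int_{U^c}(1+|\theta|)\,d\Pi(T)$ satisfies $E_Q\min\{1,N\}\le Ce^{-\gamma n/4}$.*

**Proof of Lemma A.1:** (a) If $\Theta$ has points to the right of $U$, let $t$ be the smallest. Choose $x$ with $P_t(X>x)-P_c(X>x)=3\eta>0$. Require on $\Gamma_n$ that the frequency of $\{X>x\}$ be at most $P_c(X>x)+2\eta$. By Scheffé's lemma, $P_s(X>x)\le P_c(X>x)+\eta$ for $s$ near $c$. Impose the corresponding requirement on the left. Hoeffding's inequality bounds the probability of a one-sided deviation of size $\eta$ in a frequency by $e^{-2n\eta^2}$. Together with (H1) this gives (a).

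(b) Write $N=N'/D$, where $D=\int L_\theta\,d\Pi$. By (a), $\int_{\Gamma_n}N'\le Ce^{-\gamma n}$. By (H4), for small $V$ and $s,t\in V\cap\Theta$,

$$\int p_s^2/p_t=1+\int(p_s-p_t)^2/p_t\le1+C|V|^2 .$$

Shrink $V$, keeping $\gamma$ fixed, until this is at most $e^{\gamma/2}$. The Cauchy–Schwarz inequality gives $1/D\le\Pi(V)^{-2}\int_VL_\theta^{-1}d\Pi$. So the density $q$ of $Q$ satisfies $\int q^2/D\le e^{\gamma n/2}/\Pi(V)$. Since $\min\{1,N\}\le\sqrt N$,

$$E_Q\min\{1,N\}\le Q(\Gamma_n^c)+\Big(\int_{\Gamma_n}N'\Big)^{1/2}\Big(\int\frac{q^2}D\Big)^{1/2}\le Ce^{-\gamma n/4}.\qquad■$$

Let $c$ be a non-isolated point of $K$ and put $I=\int\dot p_c^2/p_c$. By (H4) and dominated convergence, there are a bounded open interval $U_0\ni c$ and a constant $M$ such that

$$\frac I2\le\int\frac{\dot p_s\dot p_t}{\bar p}\le2I,\qquad\Big|\int\frac{\dot p_s\ddot p_t}{\bar p}\Big|\le M \tag{A.3}$$

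for all $s,t\in U_0$ and every mixture $\bar p$ of densities indexed in $U_0\cap\Theta$. The next lemma shows that (ii) forces regularity on $r$, which at the outset is only measurable.

**Lemma A.2:** *Let the family be regular and assume (ii). Let $c$, $I$, $M$ and $U_0$ be as above, and let $U\subseteq U_0$ be an open interval containing $c$. Let $\omega$ be the $\Pi$-essential supremum of $r$ on $U$ minus its essential infimum there. Then*

$$f(\theta)=r(\theta)+(M/I)\,\omega\,\theta$$

*is nondecreasing, off a $\Pi$-null set, on some open interval $V$ containing $c$.*

**Proof of Lemma A.2:** Take $V$ and $N$ from Lemma A.1 and fix $a<b$ in $V\cap K$. For a sample $S$, let $\nu_S$ be $\Pi(S)$ conditioned on $U$, and put

$$\Phi(S)=\int f\,d\nu_S,\qquad\bar p=\int p_\theta\,d\nu_S,\qquad h(t)=\frac1{b-a}\int\frac{(p_b-p_a)p_t}{\bar p}\quad(t\in U).$$

Since $\int h\,d\nu_S=0$, Bayes' rule gives

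$$\int\Phi(S,x)\,(p_b(x)-p_a(x))\,\lambda(dx)=(b-a)\operatorname{Cov}_{\nu_S}(f,h). \tag{A.4}$$

Writing $p_b-p_a=\int_a^b\dot p_s\,ds$ and using (A.3), we have $I/2\le h'\le2I$ and $|h''|\le M$ on $U$. Let $\bar\theta$ and $\sigma^2$ be the mean and variance of $\nu_S$. Taylor's formula at $\bar\theta$ gives

$$\operatorname{Cov}_{\nu_S}(r,h)\ge h'(\bar\theta)\operatorname{Cov}_{\nu_S}(r,\theta)-M\omega\sigma^2/2,$$

and (A.1) gives $\operatorname{Cov}_{\nu_S}(\theta,h)\ge I\sigma^2/2$. By the choice of $f$ the variance terms cancel, leaving

$$\operatorname{Cov}_{\nu_S}(f,h)\ge h'(\bar\theta)\operatorname{Cov}_{\nu_S}(r,\theta). \tag{A.5}$$

Next put $\mu=\Pi(S)$. By (ii) and (A.1),

$$0\le\mu(U)^2\operatorname{Cov}_{\nu_S}(r,\theta)+\int_{s\notin U}\int|t-s|\,\mu(dt)\mu(ds).$$

If $N(S)\le1/2$, then $\mu(U)\ge1/2$ and the last term is at most $CN(S)$. In every case $|\operatorname{Cov}_{\nu_S}(r,\theta)|\le|U|$. So by (A.5), the quantity (A.4) is at least $-C\min\{1,N(S)\}$.

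Now turn $n$ draws from $P_a$ into $n$ draws from $P_b$, one at a time. Since $\Phi$ is symmetric in the observations, each replacement changes its expectation by the mean of (A.4) under $Q_k=P_b^k\times P_a^{n-1-k}$. Hence

$$\int\Phi\,dP_b^n-\int\Phi\,dP_a^n\ge-C\sum_{k=0}^{n-1}E_{Q_k}\min\{1,N\}\ge-Cne^{-\gamma n/4}.$$

Apply Doob's theorem to the prior $\Pi(\cdot\mid U)$. For $a$ and $b$ outside a fixed null set, the left side tends to $f(b)-f(a)$. The right side tends to zero. ■

The last auxiliary lemma allows us to weaken (2.1). Its proof adds observations until the two sides of the gap have comparable probabilities.

**Lemma A.3:** *Let the family be regular and let $(a,b)$ be a gap. Suppose posteriors $\mu_n=\Pi(T_n)$ satisfy (2.2), $u_n\ge v_n$, and*

$$\int_{\rho>\varepsilon}\rho\,d\mu_n=o(\min\{u_n,v_n\})\quad\text{for every }\varepsilon>0. \tag{A.6}$$

*Suppose also that either $a$ is not an atom of $\Pi$, or (3.1) holds with $c=a$ for all $s\le a$ and $t\ge b$ in $K$ close enough to the gap. Then the gap is exposed. The same is true with the two sides interchanged.*

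**Proof of Lemma A.3:** Let $A=[a-\varepsilon_n,a]$. Let $B=\{b\}$ if $b$ is an atom, and $B=[b,b+\varepsilon_n]$ otherwise. If $\varepsilon_n\to0$ slowly enough, (2.2) and (A.6) give

$$\int_{(A\cup B)^c}(1+\rho)\,d\mu_n=o(\mu_n(B)).$$

Fix a large $n$. Draw $\theta$ from $\mu_n(\cdot\mid B)$, and then draw $X_1,X_2,\dots$ independently from $P_\theta$. Let $\mu^k$ be $\mu_n$ updated on the first $k$ of these observations, and put

$$O_k=\frac{\mu^k(A)}{\mu^k(B)},\qquad Y_k=\frac1{\mu^k(B)}\int_{(A\cup B)^c}(1+\rho)\,d\mu^k .$$

Put $Y_k'=\mu^k(A\setminus\{a\})/\mu^k(\{a\})$ if $a$ is an atom, and $Y_k'=0$ otherwise. Both $Y_0$ and $Y_0'$ tend to zero with $n$, and $O_0\ge1-Y_0\ge1/2$.

Let $\bar p_A$ and $\bar p_B$ be the predictive densities of $\mu^k(\cdot\mid A)$ and $\mu^k(\cdot\mid B)$. Given the earlier observations, $X_{k+1}$ has density $\bar p_B$. Thus $Y_k$ is a martingale, $Y_k'$ is a supermartingale by (3.1), and

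$$O_{k+1}=O_k\,\bar p_A(X_{k+1})/\bar p_B(X_{k+1}).$$

Choose $x$ with $\eta=P_b(X>x)-P_a(X>x)>0$. By (H1), $\bar p_A$ and $\bar p_B$ are at least $\eta$ apart in total variation. So $\int\sqrt{\bar p_A\bar p_B}\le\xi$, where $\xi=\sqrt{1-\eta^2}<1$, and

$$E\big[\sqrt{O_{k+1}}\mid X_1,\dots,X_k\big]\le\xi\sqrt{O_k}. \tag{A.7}$$

In particular $\tau=\min\{k:O_k\le1\}$ is finite almost surely.

We next bound the overshoot at $\tau$, uniformly in $n$. By (A.7) and Markov's inequality, $k$ steps after its first visit to $(e^i,e^{i+1}]$ the process $O$ exceeds $e^i$ with probability at most $\sqrt e\,\xi^k$. The expected number of visits to that interval is therefore at most $\sqrt e/(1-\xi)$.

Take a compact $Z\subseteq\Theta$ containing $(A\cup B)\cap\Theta$ for all large $n$, and put $\ell=\log(p^Z/p_Z)$. Then $\bar p_B\le p^Z$ and $\log(O_k/O_{k+1})\le\ell(X_{k+1})$. Summing over the interval from which the last step is taken, we obtain for $y\ge1$

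$$\Pr(O_\tau<e^{-y})\le\frac{\sqrt e}{1-\xi}\sum_{i\ge0}\int_{\ell>i+y}p^Z\le\frac{2\sqrt e}{1-\xi}\int_{\ell>y}\ell\,p^Z .$$

By (H3) we can fix $y$, independently of $n$, so that this is at most $1/4$.

By optional stopping, each of the events $Y_\tau>4Y_0$ and $Y_\tau'>4Y_0'$ has probability at most $1/4$. So some extension of $T_n$ has $e^{-y}\le O_\tau\le1$, $Y_\tau\le4Y_0$ and $Y_\tau'\le4Y_0'$. Along these extended samples, $\mu^\tau(A)$ and $\mu^\tau(B)$ stay away from zero, while $\int\rho\,d\mu^\tau\le\varepsilon_n+Y_\tau\to0$. This proves (2.1). The bounds on $Y_\tau$ and $Y_\tau'$ give (2.2). ■

**Proof of Theorem 1:** *(b) implies (a).* By Lemma 1, it suffices to deduce (iii) from (ii).

We first choose a version of $r$. By Lemma A.2, $r$ has an essential one-sided limit at each point of $K$, from each side on which $K$ accumulates there. Keep the value of $r$ at atoms. At other points of $K$, use the right limit if $K$ accumulates on the right, and the left limit otherwise. A monotone function has countably many discontinuities, so this changes $r$ only on a null set. By taking limits, the conclusion of Lemma A.2 now holds on all of $V\cap K$.

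Let $(a,b)$ be a gap and take $\mu_n$ from Definition 1. In formula (A.1) for $\operatorname{Cov}_{\mu_n}(r,\theta)$, pairs on the same side of the gap contribute at most $\int\rho\,d\mu_n=o(u_nv_n)$ in absolute value. For pairs on opposite sides, $t-s=b-a+\rho(s)+\rho(t)$. The conditional means of $r$ on the two sides tend to $r(a)$ and $r(b)$. This follows from (2.2) at an atom, and otherwise from (2.1) and the choice of version. Therefore

$$0\le\frac{\operatorname{Cov}_{\mu_n}(r,\theta)}{u_nv_n}\longrightarrow(b-a)(r(b)-r(a)).$$

Extend $r$ linearly across the gaps to the convex hull of $K$. We have just shown that its slope on every gap is nonnegative. Hence the conclusion of Lemma A.2 holds on the whole part of $V$ lying in the hull. Moreover, $r$ is nondecreasing near isolated points of $K$ and inside gaps.

Fix $s<t$ in the hull. By compactness, $r+C\theta$ is nondecreasing on $[s,t]$ for some $C$. So $r$ is differentiable Lebesgue-almost everywhere on $[s,t]$, and

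$$r(t)-r(s)\ge\int_s^tr'(c)\,dc .$$

Let $c$ be a point of differentiability. If $c$ is not an accumulation point of $K$, then $r'(c)\ge0$. If it is, Lemma A.2 gives $r'(c)\ge-(M/I)\omega$ for every $U$. As $U$ shrinks to $c$, the constants $M$ and $I$ stay fixed and $\omega\to0$ by continuity, so again $r'(c)\ge0$. Thus $r(t)\ge r(s)$, which is (iii).

*(a) implies (b).* Suppose the gap $(a,b)$ is not exposed. Let $A_\varepsilon=\{a\}$ if $a$ is an atom, and $A_\varepsilon=[a-\varepsilon,a]$ otherwise. Define $B_\varepsilon$ in the same way at $b$. Both sets have positive $\Pi$-measure. Let $j$ be the indicator of $\{\theta\ge b\}$, and let

$$g(\theta)=\begin{cases}-\arctan\rho(\theta)-\mathbf 1\{\Pi(\{a\})>0\},&\theta<a,\\ 0,&a\le\theta\le b,\\ \arctan\rho(\theta)+\mathbf 1\{\Pi(\{b\})>0\},&\theta>b.\end{cases}$$

We claim that for some $\delta>0$,

$$\operatorname{Cov}_{\Pi(T)}(g,\theta)\ge\delta\operatorname{Cov}_{\Pi(T)}(j,\theta)\quad\text{for all }T. \tag{A.8}$$

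If not, there are posteriors $\mu_n$ with $\operatorname{Cov}_{\mu_n}(g,\theta)=o(\Delta_n)$, where

$$\Delta_n=\operatorname{Cov}_{\mu_n}(j,\theta)=\iint_{s\le a,\ t\ge b}(t-s)\,\mu_n(ds)\mu_n(dt).$$

Since $g$ is nondecreasing, every pair contributes nonnegatively to $\operatorname{Cov}_{\mu_n}(g,\theta)$. On pairs $s\le a$, $t\ge b$ outside $A_\varepsilon\times B_\varepsilon$, the difference $g(t)-g(s)$ is bounded away from zero. These pairs therefore contribute $o(\Delta_n)$ to $\Delta_n$, while the remaining pairs contribute at most $(b-a+2\varepsilon)u_nv_n$. It follows that $\Delta_n=O(u_nv_n)$ and that, for every $\varepsilon$,

$$\int_{\theta\le a,\ \theta\notin A_\varepsilon}(1+\rho)\,d\mu_n=o(u_n),\qquad\int_{\theta\ge b,\ \theta\notin B_\varepsilon}(1+\rho)\,d\mu_n=o(v_n).$$

This gives (2.2) and $\int_{\theta\ge b}\rho\,d\mu_n=o(v_n)$. Passing to a subsequence and using symmetry, assume $u_n\ge v_n$. Then $\liminf\mu_n(A_\varepsilon)\ge1/2$ and $\operatorname{Cov}_{\mu_n}(g,\theta)=o(v_n)$. There are two cases.

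If $a$ is an atom, the pairs $(s,a)$ with $s<a$ show that $\mu_n(\{a\})\int_{\theta<a}\rho\,d\mu_n=o(v_n)$. So (2.1) holds and the gap is exposed.

If $a$ is not an atom, use the pairs with $s<a-\varepsilon$ and $t\in A_{\varepsilon/2}$. For these, $g(t)-g(s)$ is bounded away from zero and $t-s\ge\rho(s)/2$. So (A.6) holds, and the gap is exposed by Lemma A.3.

Both cases contradict our supposition, which proves (A.8). Now put $k=g-\delta j$ and

$$r=\frac12+\kappa\Big(k-\int k\,d\Pi\Big),\qquad F=2r\Pi,\qquad G=2(1-r)\Pi, \tag{A.9}$$

with $\kappa>0$ so small that $0<r<1$. These priors have average $\Pi$ and satisfy (ii) by (A.8). When $2\varepsilon<\delta$, every value of $r$ on $A_\varepsilon$ exceeds every value on $B_\varepsilon$. So (iii) fails.

Finally, assume (2.3) and let $h(\theta)=P_\theta(X>x)$. By (A.1) and (A.8), under every posterior,

$$\operatorname{Cov}(g,h)\ge w(x)\operatorname{Cov}(g,\theta)\ge\delta w(x)\operatorname{Cov}(j,\theta)\ge(\delta/\Lambda)\operatorname{Cov}(j,h).$$

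Using $\delta/\Lambda$ in place of $\delta$ in (A.9) gives a pair that satisfies (i) but not (iii). ■

**Proof of Theorem 2:** We treat the two parts together. For (a), put $U=\mathbb R$.

If (b) fails, unexposed gaps with lengths tending to zero accumulate at a non-isolated point of $K$. Let $U=U_0$ be the interval in (A.3) for that point, take $V$ from Lemma A.1, and choose an unexposed gap with $[a,b]\subset V$. For $s\le c\le t$ in $U\cap K$, (A.3) gives

$$\int\frac{(p_s-p_c)(p_t-p_c)}{p_c}\le-\frac I2(c-s)(t-c)\le0 .$$

In both cases, then, (3.1) holds for $c\in\{a,b\}$ and all $s\le a$, $t\ge b$ in $U\cap K$. It suffices to show that $(a,b)$ is exposed.

The divergences $D_{ab}=\int p_a\log(p_a/p_b)$ and $D_{ba}=\int p_b\log(p_b/p_a)$ are positive, and they are finite by (H3). Let $T_n$ consist of $\lfloor nD_{ba}\rfloor$ draws from $P_a$ and $\lfloor nD_{ab}\rfloor$ draws from $P_b$, all independent. Put $\mu_n=\Pi(T_n)$. The limits below are in probability, and "exponentially small" means at most $e^{-\beta n}$, for some $\beta>0$, with probability tending to one.

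By the law of large numbers, $\log(L_a/L_b)=o(n)$. We also have

$$\log\int_{U\cap\{\theta\le a\}}\frac{L_\theta}{L_a}\,d\Pi=o(n). \tag{A.10}$$

The upper bound follows from Markov's inequality, since (3.1) gives $E[L_s/L_a]\le1$ for $s\le a$ in $U\cap K$. For the lower bound, the integral is at least

$$\Pi([a-\varepsilon,a])\prod_i\ \min_{s\in[a-\varepsilon,a]\cap\Theta}\frac{p_s(X_i)}{p_a(X_i)}$$

for small $\varepsilon$. By (H2) and (H3), the expected logarithm of the minimum, under $P_a$ or $P_b$, tends to zero with $\varepsilon$. The law of large numbers completes the proof of (A.10).

Apply the test $\Gamma$ of Lemma A.1(a), for the interval $(a-\varepsilon,a+\varepsilon)$, to the draws from $P_a$. Its probability tends to one. By independence and (3.1), $E[\mathbf 1_\Gamma L_s/L_a]$ decays exponentially, uniformly over $s<a-\varepsilon$ in $U\cap K$. Hence

$$\int_{U\cap\{\theta<a-\varepsilon\}}(1+\rho)\frac{L_\theta}{L_a}\,d\Pi$$

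is exponentially small. The corresponding statements hold to the right of the gap, with $L_b$ in place of $L_a$.

Thus, under $\mu_n(\cdot\mid U)$, each side of the gap has probability $e^{-o(n)}$, whereas the integral of $1+\rho$ over $\{\rho>\varepsilon\}$ is exponentially small. In case (b), Lemma A.1(b) shows that $\int_{U^c}(1+\rho)\,d\mu_n$ is exponentially small as well. So (A.6) holds in probability.

If $a$ is an atom and $\varepsilon$ is small, the ratio $\mu_n([a-\varepsilon,a))/\mu_n(\{a\})$ has expectation at most $\Pi([a-\varepsilon,a))/\Pi(\{a\})$, which tends to zero with $\varepsilon$. The same applies at $b$. Together with (A.6), this gives (2.2) in probability.

Pass to a subsequence along which (2.2), and (A.6) for all rational $\varepsilon$, hold almost surely, and fix such a realization. Along a further subsequence, the same side of the gap is always at least as probable as the other. Lemma A.3 now shows that the gap is exposed. ■

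**Proof of Theorem 3:** By (A.1), $\operatorname{Cov}_{\Pi(T)}(r,h)$ is a positive multiple of

$$\sum_{s<t}\Pi(\{s\})\Pi(\{t\})\,(r(t)-r(s))(h(t)-h(s))\,L_s(T)L_t(T). \tag{A.11}$$

Suppose the condition holds at $(a,b)$ and $r(b)<r(a)$. If $T$ is repeated many times, the term for $(a,b)$ dominates and the sum is negative. So dominance on $\mathcal H$ implies $r(a)\le r(b)$ at every gap.

Suppose instead that the condition fails at $(a,b)$, and define $r$ by (A.9). For small $\delta$, every pair $s<t$ other than $(a,b)$ has $k(t)-k(s)$ bounded below by a positive constant independent of $\delta$, while $k(b)-k(a)=-\delta$. If $h(a)=h(b)$, no term of (A.11) is negative. Otherwise, for each $T$, some other pair has $h(s)<h(t)$ and $L_sL_t\ge L_aL_b$. Since $K$ and $\mathcal H$ are finite, one small $\delta$ makes this term outweigh the single negative term for all $h$ and $T$. Then $F$ dominates $G$ on $\mathcal H$, and (iii) fails. ■

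**Proof of Corollary 2:** Let $\mathcal H$ consist of the identity. The product $L_aL_b$ exceeds all other products exactly when $\min\{L_a,L_b\}>L_s$ for all $s\notin\{a,b\}$. So Theorem 3 and Lemma 1 show that (a) and (b) are equivalent.

Conditions (b) and (c) are vacuous if $|K|\le2$. Otherwise, strict inequalities survive rational approximation, so (b) holds at $(a,b)$ exactly when some probability vector $q$ satisfies

$$\sum_xq(x)\log\frac{p_c(x)}{p_s(x)}>0\qquad\text{for all }c\in\{a,b\},\ s\in K\setminus\{a,b\}.$$

By the minimax theorem, this fails exactly when a convex combination of the functions $\log p_c-\log p_s$ is nonpositive at every outcome. Exponentiating gives (c). ■

**Proof of Theorem 4:** By Lemma 1, it suffices to deduce (iii) from (i). For $x<x'$, the posterior $\Pi(S,x')$ has a nondecreasing density with respect to $\Pi(S,x)$, proportional to $p_\theta(x')/p_\theta(x)$. So if $h$ is bounded and nondecreasing, $H(S)=\int h\,d\Pi(S)$ is nondecreasing in each observation.

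Fix $T$, draw $\theta$ from $\Pi(T)$, and let $S_k$ be $T$ followed by the first $k$ of a sequence of draws from $P_\theta$. The bounded martingales $R(S_k)$ and $H(S_k)$ converge to $r(\theta)$ and $h(\theta)$. By orthogonality of their increments,

$$\operatorname{Cov}_{\Pi(T)}(r,h)=\sum_{k\ge0}E\big[\operatorname{Cov}(R(S_{k+1}),H(S_{k+1})\mid S_k)\big].$$

Given $S_k=S$, put $\varphi(x)=H(S,x)$. The conditional covariance equals $\operatorname{Cov}_{\Pi(S)}(r,\int\varphi\,dP_\theta)$. Since $\varphi$ is nondecreasing, this is nonnegative by (i) and (A.2). Hence $\operatorname{Cov}_{\Pi(T)}(r,h)\ge0$. By truncation, the same holds for every integrable nondecreasing $h$.

Take $T=(S,x)$, and let $h$ be the density of $\Pi(S,x')$ with respect to $\Pi(S,x)$. This gives $R(S,x')\ge R(S,x)$, so $R$ is nondecreasing in each observation. By (H1), the functions $\theta\mapsto\int R\,dP_\theta^n$ are nondecreasing. By Doob's theorem, their upper limit is a version of $r$. ■

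## Appendix II

### Examples

**Example A.1:** We verify the example of Section 1. Number the lotteries $1,\dots,4$. The average prior is uniform, and $r=(1,3,2,4)/5$. At the three outcomes,

$$p_1p_4=(.1,\,.015,\,.15),\qquad p_2p_3=(.087,\,.0049,\,.147).$$

Hence $L_1L_4\ge L_2L_3$ for every sample. For nondecreasing $h$, only the term of (A.11) for the pair $(2,3)$ can be negative, and the term for $(1,4)$ is at least as large in absolute value. So (iv), (i) and (ii) hold, while (iii) fails.

The probability of outcome 3, as a function of the mean, has chord slopes strictly between 0 and 1. It therefore has a smooth interpolant with slopes in $(0,1)$, as close as we wish to the piecewise linear one. This determines a regular family on an interval. Mix $F$ and $G$ with small amounts of any priors whose supports together fill that interval. The density ratio still falls from the second atom to the third, so (ii) fails by Corollary 1.

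**Example A.2:** Let $p_1,p_2,p_3$ be distinct, stochastically increasing lotteries with positive probabilities on finitely many outcomes. If condition (c) of Corollary 2 fails at the first gap, then $p_1^{\alpha}p_2^{1-\alpha}\le p_3$ for some $\alpha\in[0,1]$. At the lowest outcome where the three probabilities are not all equal, $p_1\ge p_2\ge p_3$ and $p_1>p_3$. This forces $\alpha=0$. Then $p_2\le p_3$ everywhere, so $p_2=p_3$, a contradiction. The second gap is symmetric. Thus no counterexample has fewer lotteries than Example A.1.

**Example A.3:** Write a natural exponential family as $p=e^{\eta x-\psi(\eta)}$, with $\lambda$ one of its members and $\eta$ in the interior of the natural parameter space. Then

$$1/p(x)\ge\min\{\lambda((-\infty,x]),\lambda([x,\infty))\},$$

which gives (H2) once a null set of outcomes is removed. For $\eta$ in a compact interval $[\eta_1,\eta_2]$, we have $p^Z\le C(e^{\eta_1x}+e^{\eta_2x})$ and $\log(p^Z/p_Z)\le C(1+|x|)$. This gives (H3). The parameter $\eta$ is a smooth function of the mean, with positive derivative. For any $\varepsilon>0$ and small enough $W$, the first integrand in (H4) is at most $C(1+x^4)e^{\varepsilon|x|}p_c$. So (H4) holds too.

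**Example A.4:** In a Student location family, the Cauchy family included, ratios of densities are bounded for locations in a compact set, and $|\dot p|+|\ddot p|\le Cp$. This gives (H2)–(H4). The likelihood ratios tend to one in both tails, so they are not monotone.

If $X$ is standard Cauchy with location $z$, then $\arctan X$ has mean $\theta=\arctan(z/2)$. The relabeled family is therefore regular on $(-\pi/2,\pi/2)$, and every probability measure on this interval is a prior.

To check (3.1), index the densities by location and take $c=0$. The product $p_sp_t$ has total mass $2/[\pi(4+(t-s)^2)]$. Once normalized, it has mean $(s+t)/2$ and variance $1+(t-s)^2/4$. Since $1/p_0=\pi(1+x^2)$,

$$\int\frac{p_sp_t}{p_0}=\frac{4+s^2+t^2}{4+(t-s)^2},$$

which is at most one when $s\le0\le t$.
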